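# Projection Complexity of Convex Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known, finite, discounted Markov decision process (MDP) with at least two actions, together with a convex constraint set that is accessible only through Euclidean projections. We ask how many projections are needed to distinguish feasible constraints from constraints that every policy misses by more than $\varepsilon$ in the $\ell_p$ norm. For every such MDP and every $p\in[1,\infty]$, we determine this number up to logarithmic factors and one factor of the effective horizon. It is governed by how well the occupancy measures of the MDP can be approximated by sparse vectors. In the worst case over MDPs with $N$ state-action pairs, our bounds match up to universal constants. The number is of order $\varepsilon^{-1/2}$ for $p=\infty$, $\varepsilon^{-2/3}$ for $p=2$, and $(N/\varepsilon^2)^{1/3}$ for $p=1$, as long as these quantities are at most $N$. The lower bounds hold for randomized algorithms and affine constraints. The upper bounds count projections, not running time.

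## I. Introduction

Constrained Markov decision processes describe control tasks in which a policy must meet specifications besides having low cost [2]. Requirements on safety, imitation or exploration can often be written as a convex set that must contain the occupancy measure of the policy [3].

Grontas, Tsiamis and Lygeros [1] solve such problems with the Douglas-Rachford algorithm (DRA). Each iteration of their method, OS-CMDP, solves one quadratically regularized MDP and projects once onto the constraint set. They prove asymptotic convergence under a constraint qualification and show that the iterates reveal infeasibility. Their analysis leaves open how many iterations are needed, and how much better any method built on these two operations could be.

General splitting theory gives a partial answer. After $T$ iterations the residual of the DRA is $O(T^{-1/2})$ [4], and anchoring improves this to $O(T^{-1})$ [5]. For general nonexpansive operators, the latter rate is optimal for finding fixed points [6] and for detecting infeasibility [7]. Those lower bounds do not use the fact that occupancy measures are probability vectors.

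Recent work shows that this fact matters. Convex optimization over the $\ell_1$ ball is faster than its Euclidean radius suggests [8], [9]. In particular, smooth functions can be minimized at the rate $\tilde O(T^{-3})$ [10], [11] (see [12] for quadratics), which nearly matches the lower bound of [13]. Applied to a sum of squared distances, these results already give our worst-case upper bounds for $p\le2$, up to logarithms. However, the lower bound of [13] concerns general smooth functions rather than projections, and none of these results describes the role of the dynamics.

Our contributions are:

- For each individual MDP with at least two actions, we characterize the number of projections by one explicit quantity, up to logarithms and a factor $1/(1-\gamma)$, where $\gamma$ is the discount factor (Proposition 2). The lower bound places no condition on the transition kernel or the initial distribution.
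- We find the worst case over MDPs up to universal constants, in every $\ell_p$ norm, in the range where it is at most $N$ (Proposition 3). In the $\ell_\infty$ norm, which the stopping test of [1] uses, the order is $\varepsilon^{-1/2}$. This improves the bound $\tilde O(\varepsilon^{-2/3})$ that follows from [10], [11].
- We show that OS-CMDP, with exact inner solves, can need order $\varepsilon^{-2}$ iterations for $p=\infty$ and $N\varepsilon^{-2}$ for $p=1$ (Proposition 4).

To our knowledge, the per-MDP characterization, the lower bounds for arbitrary projection methods, and the optimal rates for $p>2$ are new. Several ingredients are borrowed. Our algorithm uses the separator of projective splitting [14], centroids of a log-concave prior as in [15], and accuracy certificates as in [16]. A similar trade-off between the depth of a cut and the norm of its gradient appears in [10]. Our lower bound uses the rotation-invariance method developed for matrix-vector queries in [17], [18].

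*Notation.* We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\mathbb B_p$ for its unit ball, and $\operatorname{dist}_p$ for the associated distance between sets. The Euclidean projection onto $\mathcal X$ is $\mathbb P_{\mathcal X}$. The $j$-th largest entry of $d$ is $d_{[j]}$, and $d_I$ is the restriction of $d$ to the coordinates in $I$.

## II. Preliminaries and Problem Formulation

### A. Convex-Constrained Markov Decision Processes

An MDP has $S$ states, $A$ actions, a transition matrix $P\in\mathbb R^{N\times S}$ with $N:=SA$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$. Its occupancy measures form the polytope [2]

$$\mathcal D:=\{d\in\mathbb R^N_{\ge0}\mid \Xi^\top d=(1-\gamma)\rho+\gamma P^\top d\},$$

where $[\Xi^\top d]_s=\sum_a d(s,a)$. Every $d\in\mathcal D$ is a probability vector. Given a cost $c$, the constrained problem is to minimize $c^\top d$ over $\mathcal C\cap\mathcal D$.

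**Standing Assumption 1.** We have $A\ge2$, and $\mathcal C\subseteq\mathbb R^N$ is a nonempty closed convex set.

With exact inner solves and a parameter $\sigma>0$, OS-CMDP starts from $w_0=0$ and iterates

$$d_t=\mathbb P_{\mathcal D}(w_t-\sigma c),\qquad z_t=\mathbb P_{\mathcal C}(2d_t-w_t),\qquad w_{t+1}=w_t+z_t-d_t. \tag{1}$$

The projection onto $\mathcal D$ is the quadratically regularized MDP of [1].

### B. Projection Complexity

A *projection method* knows the MDP and may randomize and compute without limit. It learns about $\mathcal C$ only by evaluating $\mathbb P_{\mathcal C}$ at adaptively chosen points of $\mathbb R^N$.

Let $T_p(\varepsilon)$ be the least $T$ for which some method, using at most $T$ projections, does the following for every $\mathcal C$:

- If $\mathcal C\cap\mathcal D\ne\emptyset$, it accepts with probability at least $2/3$.
- If $\operatorname{dist}_p(\mathcal C,\mathcal D)>\varepsilon$, it rejects with probability at least $2/3$.

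Clearly $T_p(\varepsilon)\ge1$. Lower bounds on $T_p(\varepsilon)$ also apply to solving feasible instances. Suppose that on those instances a method returns, with probability $2/3$, a pair $(d,z)\in\mathcal D\times\mathcal C$ with $\|d-z\|_p\le\varepsilon$. One more projection verifies the pair, so the method needs at least $T_p(\varepsilon)-1$ projections.

Two norms are of particular interest. The stopping test of [1] monitors $\|d_t-z_t\|_\infty$. A bound $\|d-z\|_1\le\varepsilon$ ensures that $d$ violates by at most $\varepsilon$ every linear constraint that is valid on $\mathcal C$ and has coefficients in $[-1,1]$.

Our bounds involve the worst error of $k$-term approximation on $\mathcal D$ and a factor that converts between norms:

$$\tau_k:=\max_{d\in\mathcal D}\Big(\sum_{j>k}d_{[j]}^2\Big)^{1/2},\qquad \omega_p(k):=\begin{cases}N^{1/p-1/2},&1\le p\le2,\\ k^{1/p-1/2},&2\le p\le\infty.\end{cases}$$

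Both are nonincreasing in $k$. We define the *effective size* of the MDP as

$$k_p(\varepsilon):=\min\{k\in\{1,\dots,N\}\mid \tau_k\,\omega_p(k)\le\varepsilon k\},$$

and we set $\Lambda:=\ln(eN/\varepsilon)$ for $\varepsilon\in(0,1]$.

**Example 1.** Suppose that all entries of $P$ and $\rho$ are at most $K/S$. Then so are all entries of every $d\in\mathcal D$, and $\tau_k\le\sqrt{K/S}$. Hence $k_1(\varepsilon)\le\lceil\sqrt{KA}/\varepsilon\rceil$, whatever the number of states.

**Example 2.** In a planar grid world with four actions and one start cell, all but $\gamma^t$ of the mass lies on $4(2t+1)^2$ state-action pairs. Hence $k_p(\varepsilon)=O(\Lambda^2/(1-\gamma)^2)$ for every $p$.

**Example 3.** With one state and $N$ actions, $\mathcal D$ is the simplex. Then $\tau_k$ has order $k^{-1/2}$ for $k\le N/2$, which is the largest possible order.

## III. Algorithm Design

We keep the two projections of (1) and change the points at which they are evaluated. Each pair of projections gives a cut in the primal-dual space. The next point is the centroid of a prior distribution restricted by all cuts so far.

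### A. Cuts from Two Projections

Given $\xi_t=(x_t,\nu_t)\in\mathbb R^{2N}$, compute

$$d_t=\mathbb P_{\mathcal D}(x_t+\nu_t),\qquad z_t=\mathbb P_{\mathcal C}(x_t-\nu_t). \tag{2}$$

The vectors $u_t:=x_t+\nu_t-d_t$ and $b_t:=x_t-\nu_t-z_t$ are outer normals to $\mathcal D$ at $d_t$ and to $\mathcal C$ at $z_t$, respectively. Following [14], define the affine function

$$\phi_t(x,\nu):=u_t^\top(x-d_t)+b_t^\top(x-z_t)+\nu^\top(d_t-z_t).$$

Its gradient is $g_t=(2x_t-d_t-z_t,\ d_t-z_t)$. Substitution and the parallelogram law give

$$\phi_t(\xi_t)=\|x_t-d_t\|_2^2+\|x_t-z_t\|_2^2=\tfrac12\|g_t\|_2^2. \tag{3}$$

### B. The Prior

Let $\psi(y):=2\ln(2\cosh(y/2))$. The logistic distribution with scale $\eta$ has density $\eta^{-1}e^{-\psi(y/\eta)}$.

Given $\eta>0$ and a set $I$ of state-action pairs, let $\mu$ be the law on $\mathbb R^{2N}$ with independent logistic coordinates. The primal coordinates $x_i$ with $i\in I$ have scale $1$, and all other coordinates have scale $\eta$. Since $\psi$ is both Lipschitz and smooth, this prior adapts to $\ell_1$ bounds and $\ell_2$ bounds at once.

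### C. Overall Algorithm

For weights $\lambda$ in the unit simplex of $\mathbb R^T$, put

$$r(\lambda):=\sum_t\lambda_t(d_t-z_t),\qquad V(\lambda):=\min_{x\in\mathcal D}\sum_t\lambda_tb_t^\top(x-z_t).$$

Evaluating $V$ amounts to solving an unconstrained MDP.

> **Algorithm 1. Centroid splitting**
>
> **Inputs:** $T$, $\eta$, $I$. **Initialization:** $\mathcal K_0\leftarrow\mathbb R^{2N}$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\xi_t$ be the mean of $\mu$ conditioned on $\mathcal K_{t-1}$.
> 2. Compute (2). If $d_t=z_t$, return this pair.
> 3. Set $\mathcal K_t\leftarrow\{\xi\in\mathcal K_{t-1}\mid g_t^\top(\xi-\xi_t)\le0\}$.
>
> Choose $\lambda$ to maximize $G(\lambda):=V(\lambda)-\frac{\eta T}{8}\|r(\lambda)\|_\infty-\frac{\eta\sqrt T}{2}\|r(\lambda)\|_2$.
>
> **Output:** the vector $b=\sum_t\lambda_tb_t$ if $V(\lambda)>0$, and the pair $(d,z)=\sum_t\lambda_t(d_t,z_t)$ otherwise.

## IV. Complexity Analysis

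We first bound the error of Algorithm 1 and then show how close to optimal it is. All proofs are in the Appendix.

### A. Guarantee for Algorithm 1

**Proposition 1.** *Let $\eta>0$, with $\eta\le1$ if $I\neq\emptyset$. Suppose that for every $d\in\mathcal D$ we can write $d_{I^c}=d'+d''$ with*

$$\|d_I\|_1+|I|\ln\frac1\eta+\frac{\|d'\|_1}{\eta}+\frac{\|d''\|_2^2}{4\eta^2}\le\frac T8. \tag{4}$$

*Then Algorithm 1 returns either a vector $b$ with $\min_{d\in\mathcal D}b^\top d>\sup_{z\in\mathcal C}b^\top z$, or a pair $(d,z)\in\mathcal D\times\mathcal C$ with*

$$\|d-z\|_p\le256\,\eta\,\omega_p(T)/\sqrt T\qquad\text{for all }p\in[1,\infty]. \tag{5}$$

The first outcome is an exact certificate of infeasibility. No constraint qualification is required.

### B. Individual MDPs

The next statement is our main result.

**Proposition 2.** *There is a universal constant $\kappa>0$ such that, for every MDP with $A\geq2$, every $p\in[1,\infty]$ and every $\varepsilon\in(0,1]$,*

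$$\frac{\kappa(1-\gamma)}{\Lambda^{3/2}}\,k_p(\varepsilon)\ \le\ T_p(\varepsilon)\ \le\ \big\lceil2^{16}\Lambda\,k_p(\varepsilon)\big\rceil .$$

*Algorithm 1 attains the upper bound. The lower bound holds even if $\mathcal C$ is known to be affine.*

The effective size only measures the spread of single occupancy measures, whereas a lower bound needs a large family of them. The dynamics supply this family. If one occupancy measure has many sizable entries, then rare deviations from a suitable policy can be made independently in many places, so a projection of $\mathcal D$ contains a cube. This policy can also be chosen to leave many state-action pairs unused. We hide a random linear system in the cube and force its residual onto the unused pairs, where nonnegativity prevents any policy from absorbing it.

### C. Worst-Case MDPs

For the hardest MDPs, both the logarithms and the horizon disappear. Define

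$$\Phi_p(\varepsilon):=\begin{cases}(N^{1/p-1/2}/\varepsilon)^{2/3},&1\le p\le2,\\ \varepsilon^{-1/(2-1/p)},&2\le p\le\infty.\end{cases}$$

**Proposition 3.** *There is a universal constant $\kappa'>0$ such that the following hold for all $S\ge1$, $A\ge2$, $\gamma\in(0,1)$, $p\in[1,\infty]$ and $\varepsilon\in(0,1]$.*

*(i) Every MDP satisfies $T_p(\varepsilon)\le\lceil162\,\Phi_p(\varepsilon)\rceil$. Algorithm 1 attains this bound with $I=\emptyset$ and $\eta=8/T$.*

*(ii) Some MDP with these $S$, $A$, $\gamma$ satisfies $T_p(\varepsilon)\ge\kappa'\min\{N,\Phi_p(\varepsilon)\}$.*

*(iii) Let $\varepsilon\le1/8$. On that MDP, with a suitable cost $c\in\{0,1\}^N$, suppose that for every feasible affine $\mathcal C$ a method outputs, with probability at least $2/3$, some $d\in\mathcal D$ with*

$$\operatorname{dist}_p(d,\mathcal C)\le\varepsilon,\qquad c^\top d\le\min_{x\in\mathcal C\cap\mathcal D}c^\top x+\tfrac18 .$$

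*Then it needs at least $\kappa'\min\{N,\Phi_p(\varepsilon)\}$ projections.*

Part (iii) shows that the difficulty persists when feasibility is promised and only a policy is requested. The cap at $N$ is necessary up to a logarithm, because Proposition 2 gives $T_p(\varepsilon)=O(N\Lambda)$.

### D. Comparison with OS-CMDP

Let $R_p:=\max\{1,N^{1/p-1/2}\}$. If $c=0$ and the problem is feasible, every point of $\mathcal C\cap\mathcal D$ is a fixed point of (1) and has Euclidean norm at most one. The standard residual bound [4] then gives $\|d_t-z_t\|_p\le R_p/\sqrt{t+1}$. The well-known rotation of the DRA on subspaces [19] shows that this order is exact, even for the best iterate.

**Proposition 4.** *Let $A=2$, $S\ge3$, $\gamma\in(0,1)$, $p\in[1,\infty]$ and $T\ge1$. There is a feasible instance with $c=0$, affine $\mathcal C$ and $\tau_4=0$ on which (1) satisfies*

$$\operatorname{dist}_p(d_t,\mathcal C)\ge\tfrac1{768}\min\{1,R_p/\sqrt T\}\qquad\text{for all }t\le T.$$

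On this MDP, $O(\Lambda)$ projections suffice by Proposition 2. Table I summarizes the worst-case orders.

**Table I.** Projections needed to reach $\|d-z\|_p\le\varepsilon$ on feasible instances with $c=0$. Here $A=2$, $S\ge3$, $\varepsilon$ is small, and $\Phi_p(\varepsilon)\le N$.

| Norm | OS-CMDP | Implied by [10], [11] | Optimal |
|---|---|---|---|
| $\ell_\infty$ | $\Theta(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-1/2})$ |
| $\ell_2$ | $\Theta(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-2/3})$ |
| $\ell_1$ | $\Theta(N\varepsilon^{-2})$ | $\tilde O(N^{1/3}\varepsilon^{-2/3})$ | $\Theta(N^{1/3}\varepsilon^{-2/3})$ |

## V. Practical Implementation

*Including the cost.* The proof of Proposition 1 remains valid when $\mathcal D$ is replaced by a nonempty level set $\{d\in\mathcal D\mid c^\top d\le\ell\}$. A run then either returns a pair with $c^\top d\le\ell$ or proves that the optimal value exceeds $\ell$. For a feasible problem with $c\in[0,1]^N$ and $\delta\in(0,1)$, bisection on $\ell$ takes $1+\lceil\log_2(1/\delta)\rceil$ runs. It gives a pair that satisfies (5) and has cost at most $\delta$ above the optimum.

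*Inexact centroids.* The proof only needs each cut to retain at most a fraction $0.65$ of the current mass. Approximate centroids, obtained by log-concave sampling [20], can therefore be used.

*Computational cost.* An iteration of Algorithm 1 is far more expensive than one of OS-CMDP, and our constants are large. The set $I$ used for Proposition 2 depends only on the MDP, $p$ and $\varepsilon$, but we do not claim that it can be found in polynomial time.

## VI. Conclusion

For a fixed discount factor, the number of projections needed to test a convex specification is determined, up to logarithms, by the compressibility of the occupancy measures. In the worst case we obtained the exact order, whenever it is at most $N$. Two questions remain open: closing the factor $1/(1-\gamma)$ for individual MDPs, and attaining the optimal rates with inexpensive iterations.

## Appendix

We use the following published results.

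- **(F1)** Under a log-concave probability density, every halfspace that contains the mean has probability at least $1/e$ [20].
- **(F2)** For a centered Gaussian vector $X$, $\Pr(|X_t|\le a_t\ \forall t)\ge\prod_t\Pr(|X_t|\le a_t)$ [21].
- **(F3)** A logistic variable with scale $1$ has the law of $\sqrt W\,X$, where $X$ is standard normal and $W>0$ is independent of $X$ [22]. Its variance is $\mathbb EW=\pi^2/3$.
- **(F4)** There is a universal $\kappa_0\in(0,1]$ such that, whenever $n\ge2m$, some $U\in\mathbb R^{n\times m}$ with orthonormal columns satisfies $\|Uy\|_1\ge\kappa_0\sqrt n\|y\|_2$ for all $y$ [23].

### A. Proofs of the Upper Bounds

*Proof of Proposition 1.* We may assume that the algorithm does not stop early, so $g_t\ne0$ for all $t$. By (F1),

$$\mu(\mathcal K_T)\le(1-1/e)^T<e^{-0.43T}. \tag{6}$$

Let $\mathcal Y:=\frac{\eta T}8\mathbb B_1+\frac{\eta\sqrt T}2\mathbb B_2$. We claim that

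$$\max_t\phi_t(\xi)>-32\eta^2\qquad\text{for every }\xi\in\mathcal D\times\mathcal Y. \tag{7}$$

Suppose that some $\xi=(d,\nu)$ violates (7). By (3), for every $t$,

$$g_t^\top(\xi_t-\xi)=\phi_t(\xi_t)-\phi_t(\xi)\ge\tfrac12\|g_t\|_2^2+32\eta^2\ge8\eta\|g_t\|_2.$$

Hence $\xi+\mathcal Z\subseteq\mathcal K_T$, where $\mathcal Z:=\{\zeta\mid|g_t^\top\zeta|\le8\eta\|g_t\|_2\ \forall t\}$. We bound $\mu(\xi+\mathcal Z)$ from below in two steps. Let $\mu_0$ be the product logistic law with all scales equal to $\eta$.

First, draw $\zeta\sim\mu_0$ and condition on the mixing variables in (F3). The variables $g_t^\top\zeta/(\eta\|g_t\|_2)$ are then jointly Gaussian and centered, with variances $v_t$ that satisfy $\mathbb Ev_t=\pi^2/3$. A standard normal $X$ obeys

$$\Pr(|X|\le a)\ge1-e^{-a^2/2}\ge e^{-2/a^2},$$

where the second step uses $1-e^{-y}\ge y/(1+y)\ge e^{-1/y}$. By (F2) and Jensen's inequality,

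$$\mu_0(\mathcal Z)\ge\mathbb E\exp\Big(-\sum_tv_t/32\Big)\ge e^{-\pi^2T/96}.$$

Second, $\psi$ is even, $|\psi'|\le1$ and $0\le\psi''\le1/2$. For scalars $y=y'+y''$ and $w$, this gives

$$\tfrac12\psi\Big(\frac{y+w}\eta\Big)+\tfrac12\psi\Big(\frac{y-w}\eta\Big)\le\psi\Big(\frac w\eta\Big)+\frac{|y'|}\eta+\frac{(y'')^2}{4\eta^2}.$$

For $i\in I$ we use $\psi(d_i\pm w)\le d_i+\psi(w/\eta)$, which holds because $\eta\le1$. The change of scale costs a further $\ln(1/\eta)$ for each such coordinate.

Now sum over coordinates. By (4), the primal excess terms total at most $T/8$. By the definition of $\mathcal Y$, the dual ones total at most $T/8+T/16$. The densities $f$ of $\mu$ and $f_0$ of $\mu_0$ therefore satisfy

$$\tfrac12\big(f(\xi+\zeta)+f(\xi-\zeta)\big)\ge\sqrt{f(\xi+\zeta)f(\xi-\zeta)}\ge e^{-5T/16}f_0(\zeta).$$

Integrating over the symmetric set $\mathcal Z$ gives $\mu(\mathcal K_T)\ge e^{-(5/16+\pi^2/96)T}>e^{-0.42T}$. This contradicts (6) and proves (7).

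By (7) and the minimax theorem, some weights $\lambda$ satisfy $\sum_t\lambda_t\phi_t\ge-32\eta^2$ on $\mathcal D\times\mathcal Y$. Since $u_t^\top(x-d_t)\le0$ on $\mathcal D$, these weights satisfy $G(\lambda)\ge-32\eta^2$. The same then holds for the maximizer chosen by the algorithm.

If $V(\lambda)>0$, then $\min_{\mathcal D}b^\top d>\sum_t\lambda_tb_t^\top z_t\ge\sup_{\mathcal C}b^\top z$. Otherwise $r=r(\lambda)$ satisfies $\|r\|_\infty\le256\eta/T$ and $\|r\|_2\le64\eta/\sqrt T$. The bound (5) follows from $\|r\|_p\le N^{1/p-1/2}\|r\|_2$ for $p\le2$, and from $\|r\|_p\le\|r\|_2^{2/p}\|r\|_\infty^{1-2/p}$ for $p\ge2$. $\square$

**Lemma 1.** *Let $k\geq1$, $\tau\ge\tau_k$ and $\tau>0$. There is a set $I$ with $|I|<2k$ such that every $d\in\mathcal D$ satisfies $d_{I^c}=d'+d''$ with $\|d'\|_1\le3\tau\sqrt k(1+\ln k)$ and $\|d''\|_2\le\tau$.*

*Proof.* Start from $I=\emptyset$. As long as there are $d\in\mathcal D$ and $1\le j\le k$ such that $j$ entries of $d$ outside $I$ exceed $3\tau\sqrt k/j$, add those $j$ coordinates to $I$.

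Suppose that $|I|$ reaches a value $n\in[2k,3k)$, using vectors $d^1,d^2,\dots$ and sizes $j_1,j_2,\dots$. The mixture $\sum_i(j_i/n)d^i$ lies in $\mathcal D$. By nonnegativity, its $n$ entries in $I$ exceed $3\tau\sqrt k/n>\tau/\sqrt k$. At least $k$ of them remain after its $k$ largest entries are removed, so $\tau_k>\tau$, a contradiction.

The process therefore stops with $|I|<2k$. For $d\in\mathcal D$, let $d'$ keep the $k$ largest entries outside $I$, or all of them if there are fewer. The $j$-th of these is at most $3\tau\sqrt k/j$, and the remaining entries have Euclidean norm at most $\tau_k$. $\square$

*Proof of the upper bound in Proposition 2.* Let $k=k_p(\varepsilon)$ and $\tau=\min\{1,\varepsilon k/\omega_p(k)\}$. Then $\tau\ge\tau_k$ and $\tau\ge\varepsilon/\sqrt N$. Take $I$ from Lemma 1, $\eta=\tau/\sqrt k$ and $T=\lceil2^{16}\Lambda k\rceil$. The left side of (4) is at most

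$$1+2k\ln(\sqrt k/\tau)+3k(1+\ln k)+k/4\le5k\ln(ek/\tau)\le7.5\,k\Lambda\le T/8.$$

The bound (5) is at most $\tau\omega_p(k)/k\le\varepsilon$. We accept if a pair is returned and reject otherwise. $\square$

*Proof of Proposition 3(i).* With $I=\emptyset$, $\eta=8/T$ and $d'=d$, condition (4) holds. The bound (5) equals $2048\,\Psi(T)$, where $\Psi(y):=\omega_p(y)y^{-3/2}$. This function satisfies

$$\Psi(\Phi_p(\varepsilon))=\varepsilon,\qquad\Psi(Ly)\le L^{-3/2}\Psi(y)\quad\text{for }L\ge1. \tag{8}$$

The claim follows because $162^{3/2}>2048$. $\square$

### B. Proofs of the Lower Bounds

Fix $T\ge1$ and let $m:=18T$. Write points of $\mathbb R^{2m}$ as $(x,u)$ with $x,u\in\mathbb R^m$, and let $\iota:=(0,e_1)$, where $e_1$ is the first coordinate vector. Let $\Pi$ be a uniformly random orthogonal projector on $\mathbb R^{2m}$ of rank $r\in\{m,m+1\}$.

**Lemma 2.** *(a) For any randomized test that uses at most $2T$ adaptive products with $\Pi$, the acceptance probabilities under the two ranks differ by at most $1/4$.*

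*(b) If $r=m$, then with probability at least $19/20$ there is $\hat x$ with $\|\hat x\|_2\le20\sqrt m$ and $\Pi((\hat x,0)-\iota)=0$.*

*(c) If $r=m+1$, then with probability at least $19/20$ all $x,u,\beta$ with $\Pi((x,u)-\beta\iota)=0$ satisfy $\|u\|_2\ge|\beta|/(20\sqrt m)$.*

*Proof.* (a) Fix the internal randomness of the test. The span $E_t$ of the first $t$ queries and answers is invariant under $\Pi$, and $\Pi$ is known on it. We may thus assume that the next query $q$ is a unit vector in $E_t^\perp$.

We show by induction that, given the past, $\dim E_t=2t$ and $\Pi$ restricted to $E_t^\perp$ is a uniform projector of rank $r-t$. If this holds at step $t$, rotation invariance gives

$$\Pi q=\beta q+\sqrt{\beta(1-\beta)}\,q',\qquad\beta\sim\mathrm{Beta}\Big(\frac{r-t}2,\frac{2m-r-t}2\Big),$$

where $q'$ is independent of $\beta$ and uniform on the unit sphere of $E_t^\perp\cap q^\perp$. The plane spanned by $q$ and $q'$ is invariant, and $\Pi$ has rank one on it. The conditional law of $\Pi$ is invariant under all orthogonal maps that fix $E_{t+1}$ pointwise. This completes the induction.

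Only the law of $\beta$ depends on $r$. With $a=(m-t)/2$, the Kullback-Leibler divergence of $\mathrm{Beta}(a,a)$ from $\mathrm{Beta}(a+\frac12,a-\frac12)$ is

$$\ln\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\ln\frac a{a-\frac12}\le\frac1{m-t-1}.$$

Here the term $\frac12\mathbb E\ln\frac{1-\beta}\beta$ vanishes by symmetry, and we used $\Gamma(a+\frac12)^2\le\Gamma(a)\Gamma(a+1)$. By the chain rule, the divergence between the two transcripts is at most $2T/(m-2T)=1/8$. Pinsker's inequality gives (a).

For (b) and (c), recall that a coordinate of a uniform unit vector in $\mathbb R^n$, $n\ge3$, has density at most $\sqrt{(n-1)/(2\pi)}$. For $n\le m+1$, its absolute value is therefore at least $1/(20\sqrt m)$ with probability at least $19/20$.

(b) Almost surely, $\ker\Pi$ meets $\mathbb R^m\times\mathbb Re_1$ in a line, and this line is uniformly distributed. Rescale a unit vector on it so that its $\iota$-coordinate is $-1$.

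(c) Almost surely, $\operatorname{ran}\Pi$ meets $\{0\}\times\mathbb R^m$ in a uniformly distributed line. Let $(0,\theta)$ be a unit vector on it. The equation in (c) implies $\theta^\top u=\beta\theta_1$, so $\|u\|_2\ge|\beta||\theta_1|$. $\square$

We say that $\mathcal D$ *has an $(n,h)$-box* if there are a set $B$ of at least $N/4$ coordinates, a matrix $F\in\mathbb R^{n\times N}$ with orthonormal rows that vanish on $B$, and a point $y^\circ$ such that

$$\{Fd\mid d\in\mathcal D,\ d_B=0\}\supseteq y^\circ+[-h,h]^n.$$

**Lemma 3.** *Let $\kappa_1:=10^{-5}\kappa_0^2$. Suppose that $\mathcal D$ has an $(n,h)$-box, with $n\ge36T$ and $N\ge288T$. Then $T_p(\varepsilon)>T$, even for affine $\mathcal C$, whenever*

$$\varepsilon\le\Delta:=\kappa_1h\sqrt n\,\omega_p(T)/T.$$

*Proof.* Let $J=\lfloor N/8\rfloor$ if $p\le2$, and $J=36T$ otherwise. Then $J\ge2m$, $2J\le|B|$ and $J^{1/p-1/2}\ge\omega_p(T)/6$. Choose $B'\subseteq B$ with $|B'|=2J$. Take $U_1\in\mathbb R^{n\times m}$ and $U_2\in\mathbb R^{J\times m}$ from (F4), and put

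$$Q:=\frac1{\sqrt2}\begin{bmatrix}U_2\\-U_2\end{bmatrix},\quad x(z):=U_1^\top(Fz-y^\circ),\quad u(z):=Q^\top z_{B'},\quad\alpha:=\frac{\kappa_0h\sqrt n}{20\sqrt m}.$$

The linear part $M$ of the map $z\mapsto(x(z),u(z))$ has orthonormal rows. Define the nonempty affine set

$$\mathcal C:=\{z\mid z_{B'}\in\operatorname{ran}Q,\ \ \Pi\big((x(z),u(z))-\alpha\iota\big)=0\}. \tag{9}$$

The normals of the two groups of constraints are mutually orthogonal. Hence $\mathbb P_{\mathcal C}(w)$ is obtained by subtracting from $w$ both the component of $w_{B'}$ orthogonal to $\operatorname{ran}Q$ and the vector $M^\top\Pi((x(w),u(w))-\alpha\iota)$. Each projection thus costs one product with $\Pi$.

Suppose that the event in Lemma 2(b) occurs. The set $U_1^\top[-h,h]^n$ has support function $h\|U_1\cdot\|_1$, so it contains the Euclidean ball of radius $\kappa_0h\sqrt n$. That ball contains $\alpha\hat x$. Some $d\in\mathcal D$ therefore has $d_B=0$ and $x(d)=\alpha\hat x$, and this $d$ lies in $\mathcal C$.

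Suppose instead that the event in Lemma 2(c) occurs. Every $z\in\mathcal C$ has $z_{B'}=Qu$ with $\|u\|_2\ge\kappa_0h\sqrt n/(400m)$. The entries of $Qu$ come in pairs of opposite sign, while every $d\in\mathcal D$ is nonnegative. Hence

$$\|d-z\|_p\ge\frac{\|U_2u\|_p}{\sqrt2}\ge\frac{J^{1/p-1}\|U_2u\|_1}{\sqrt2}\ge\frac{\kappa_0^2h\sqrt n\,\omega_p(T)}{\sqrt2\cdot6\cdot400\cdot18\,T}>\Delta. \tag{10}$$

A method witnessing $T_p(\varepsilon)\le T$ would accept with probability at least $\frac{19}{20}\cdot\frac23=\frac{19}{30}$ when $r=m$, and at most $\frac{11}{30}$ when $r=m+1$. The difference exceeds $1/4$, contradicting Lemma 2(a). $\square$

**Lemma 4.** *Suppose that some occupancy measure has $j\ge12$ entries of size at least $\vartheta>0$. Let $H\ge1$ be an integer with $\gamma^H\le\vartheta/2$. Then $\mathcal D$ has an $(n,h)$-box with $n=\lfloor j/12\rfloor$ and $h=\vartheta/(16H)$.*

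*Proof.* Let $j_s$ of the $j$ entries belong to state $s$. Choose integers $0\le n_s\le\lceil j_s/3\rceil$ with sum $n$. Since $A\ge2$, we have $n_s\le\min\{j_s,\lfloor A/2\rfloor\}$. At each state $s$, select $n_s$ disjoint pairs of actions, which we call *couples*.

*A sparse policy.* The polytope

$$\{d\in\mathcal D\mid[\Xi^\top d]_s\ge n_s\vartheta\text{ whenever }n_s>0\}$$

is nonempty. Let $\hat d$ be a vertex, and let $S_+$ be the number of states that it visits. Then $\hat d$ has at most $S_++n$ nonzero entries. Otherwise, some nonzero perturbation on its support would preserve the flow equations of the visited states and the at most $n$ constrained marginals. It would also preserve the other flow equations, since no pair in the support starts in or leads to an unvisited state. This is impossible at a vertex.

Let $\pi$ be a policy that induces $\hat d$ and is deterministic at unvisited states. It uses at most $S+n$ state-action pairs. Let $B$ consist of the pairs that are neither used by $\pi$ nor part of a couple. Then $|B|\ge N-S-3n\ge N/4$.

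For each couple at a state $s$, give $F$ one unit row that is supported on the couple and orthogonal to $\pi(\cdot\mid s)$. Choose it so that the product of its two entries is nonpositive. These rows are orthonormal and vanish on $B$.

*Room for deviations.* Let $P_\pi$ be the state transition matrix of $\pi$. Put $\delta:=1/(2H)$ and

$$\tilde y:=(1-\gamma)\sum_{t\ge0}\big((1-\delta)\gamma P_\pi^\top\big)^t\rho.$$

With $\delta=0$, this series would equal $\Xi^\top\hat d$, and its terms with $t\ge H$ would have total mass $\gamma^H$. For $t<H$ we have $(1-\delta)^t\ge1/2$. Hence, whenever $n_s\ge1$,

$$\tilde y_s\ge\tfrac12(n_s\vartheta-\gamma^H)\ge n_s\vartheta/4.$$

Let $q\in\mathbb R^N_{\ge0}$ be supported on the couples, with mass at most $2h$ on each. Then $\Xi^\top q\le\delta\tilde y$. Define

$$y:=(\mathrm{Id}-\gamma P_\pi^\top)^{-1}\big((1-\gamma)\rho-\Xi^\top q+\gamma P^\top q\big).$$

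The inverse has nonnegative entries, and

$$(\mathrm{Id}-\gamma P_\pi^\top)(1-\delta)\tilde y=(1-\gamma)\rho-\delta\tilde y.$$

It follows that $y\ge(1-\delta)\tilde y\ge0$.

The vector $d(s,a):=q(s,a)+y_s\pi(a\mid s)$ is thus nonnegative, and it satisfies the flow equations by the definition of $y$. So $d\in\mathcal D$, $d_B=0$ and $Fd=Fq$. As $q$ varies, the coordinates of $Fq$ range independently over intervals. The interval for a row $f$ has length $2h\|f\|_1\ge2h$. $\square$

*Proof of the lower bound in Proposition 2.* Let $\kappa:=\kappa_1/480$ and $X:=\kappa(1-\gamma)k_p(\varepsilon)/\Lambda^{3/2}$. Since $T_p(\varepsilon)\ge1$, we may assume that $T:=\lfloor X\rfloor\ge1$. Put $k:=k_p(\varepsilon)-1$. Then $N\ge k\ge k_p(\varepsilon)/2\ge432T$, and the minimality of $k_p(\varepsilon)$ gives

$$\tau_k>\varepsilon k/\omega_p(k)\ge\varepsilon/\sqrt N.$$

Let $d$ attain $\tau_k$. Since $\sum_{j=k+1}^N1/j\le\Lambda$, some $j>k$ satisfies $d_{[j]}\ge\vartheta:=\tau_k/\sqrt{j\Lambda}$. Take $H:=\lceil2\Lambda/(1-\gamma)\rceil\le3\Lambda/(1-\gamma)$. Then

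$$\gamma^H\le e^{-2\Lambda}\le\frac{\varepsilon}{2N\sqrt\Lambda}\le\frac\vartheta2.$$

Lemma 4 provides a box with $n\ge\max\{36T,j/25\}$, and therefore with $h\sqrt n\ge(1-\gamma)\tau_k/(240\Lambda^{3/2})$. Using $\omega_p(T)\ge\omega_p(k)$, we obtain

$$\Delta\ge\frac{\kappa_1(1-\gamma)\,\varepsilon k}{240\Lambda^{3/2}T}\ge\frac{\varepsilon X}T\ge\varepsilon.$$

By Lemma 3, $T_p(\varepsilon)\ge T+1>X$. $\square$

*Proof of Proposition 3(ii) and (iii).* Let $\kappa':=\kappa_1/48$ and $T:=\lfloor\kappa'\min\{N,\Phi_p(\varepsilon)\}\rfloor$. We show that $T$ projections do not suffice. Make every state absorbing, so that $\mathcal D=\{d\ge0\mid\Xi^\top d=\rho\}$.

If $T=0$, part (ii) is trivial. For (iii), take $\rho$ to be a point mass. Then $\mathcal D$ contains two coordinate vectors, and a method without projections cannot succeed on both of the corresponding singleton constraint sets.

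Now let $T\ge1$, so that $N\ge288T$. Reserve one action at each state. Among the at least $N/2$ other coordinates, choose disjointly a coordinate $i_0$, a set $I_1$ of size $n=36T$, and a set $B$ of size $\lceil N/4\rceil$. Let $\bar q$ equal $1/2$ at $i_0$, $1/(2n)$ on $I_1$, and zero elsewhere, and set $\rho:=\Xi^\top\bar q$.

Every $q$ with $0\le q\le\bar q$ extends to an occupancy measure by placing the remaining mass on the reserved actions. Selecting the coordinates in $I_1$ therefore gives an $(n,1/(4n))$-box, for each fixed value $d_{i_0}\in[0,1/2]$. By (8), $\Delta=\kappa_1\Psi(T)/24\ge2\varepsilon$. Lemma 3 gives (ii).

For (iii), let $c$ equal zero at $i_0$ and one elsewhere, so that $c^\top d=1-d_{i_0}$. Replace $\alpha\iota$ in (9) by $2\alpha z_{i_0}\iota$. The new set is affine. It always meets $\mathcal D$, at a point with $d_{i_0}=0$, $x(d)=0$ and $d_B=0$.

The map $Lz:=Mz-2\alpha z_{i_0}\iota$ satisfies $LL^\top=\mathrm{Id}+4\alpha^2\iota\iota^\top$. The part of the projection that depends on $\Pi$ is now

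$$L^\top\big(\mathrm{Id}+4\alpha^2(\Pi\iota)(\Pi\iota)^\top\big)^{-1}\,\Pi\big((x(w),u(w))-2\alpha w_{i_0}\iota\big).$$

Thus $T$ projections cost $T+1\le2T$ products with $\Pi$.

On the event in Lemma 2(b), some feasible point has $d_{i_0}=1/2$, so a successful output has $d_{i_0}\ge3/8$. On the event in Lemma 2(c), a successful output has $d_{i_0}<3/8$. Otherwise some $z\in\mathcal C$ with $\|d-z\|_p\le\varepsilon\le1/8$ would have $z_{i_0}\ge1/4$, and the computation (10) would give $\|d-z\|_p>\Delta/2\ge\varepsilon$.

The test "$d_{i_0}\ge3/8$" therefore accepts with probability at least $19/30$ under one rank and at most $11/30$ under the other. This contradicts Lemma 2(a). $\square$

### C. Proof of Proposition 4

Make every state absorbing, and let $\rho$ put mass $1/2$ on each of states $1$ and $2$. Then $\tau_4=0$. Let $d^\circ$ equal $1/4$ on the four state-action pairs of these states.

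For $i=1,2$, let $f_i$ equal $(1,-1)/\sqrt2$ on state $i$ and zero elsewhere. Let $n_i$ be the unit vector that is constant on action $i$ of $J$ other states, where $J=S-2$ if $p\le2$ and $J=1$ otherwise. Put $\theta:=1/(2\sqrt T)$ and

$$d^\star:=d^\circ+\tfrac18(f_1+f_2),\qquad g_i:=\sin(i\theta)f_i+\cos(i\theta)n_i,$$

$$\mathcal C:=\{z\mid g_i^\top(z-d^\star)=0,\ i=1,2\}.$$

First run (1) with $\mathcal D$ replaced by its affine hull $d^\circ+\operatorname{span}\{f_1,f_2\}$. The update of $w_t-d^\star$ is then linear. It preserves each plane $\operatorname{span}\{f_i,n_i\}$ and the orthogonal complement of both. On plane $i$ it is $\cos(i\theta)$ times a rotation by the angle $i\theta$, and the initial component in that plane is $-f_i/8$. Hence

$$d_t=d^\star-\tfrac18\sum_{i=1}^2\cos^t(i\theta)\cos(it\theta)\,f_i.$$

These vectors are nonnegative and so lie in $\mathcal D$. They are therefore also the iterates of (1) itself.

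For $t\le T$ we have $\cos^t(i\theta)\ge1-2t\theta^2\ge1/2$ and $\sin(i\theta)\ge\theta/2$. Moreover, $\max\{|\cos y|,|\cos2y|\}\ge1/2$ for all $y$. Thus $|g_i^\top(d_t-d^\star)|\ge\theta/64$ for some $i$.

With $p'$ the exponent conjugate to $p$, we have $\|g_i\|_{p'}\le3\theta+J^{1/2-1/p}\le3(\theta+1/R_p)$. Hölder's inequality gives

$$\operatorname{dist}_p(d_t,\mathcal C)\ge\frac{\theta}{192(\theta+1/R_p)}\ge\frac1{768}\min\{1,R_p/\sqrt T\}.\qquad\square$$

## References

[1] P. D. Grontas, A. Tsiamis, and J. Lygeros, "Operator splitting for convex constrained Markov decision processes," arXiv:2412.14002, 2024.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire, "Reinforcement learning with convex constraints," *NeurIPS*, 2019.

[4] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834, 2014.

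[5] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, 2021.

[6] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[7] J. Park and E. K. Ryu, "Accelerated infeasibility detection of constrained optimization and fixed-point iterations," *ICML*, 2023.

[8] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[9] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701, 2026.

[10] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880, 2026.

[11] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

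[12] Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314, 2026.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[14] J. Eckstein and B. F. Svaiter, "A family of projective splitting methods for the sum of two maximal monotone operators," *Math. Program.*, 2008.

[15] R. Gilad-Bachrach, A. Navot, and N. Tishby, "Bayes and Tukey meet at the center point," *COLT*, 2004.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[17] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," *ICALP*, 2019.

[18] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

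[19] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, 2014.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, 2007.

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[22] D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. Roy. Statist. Soc. B*, 1974.

[23] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, 1977.
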